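# Slot Substitution with Linear Delay Costs Is Polynomial for Two Flight Durations and NP-Hard for Three

Claude

*Autonomous unpublished manuscript*

***Abstract*— When a Ground Delay Program is planned against a tree of capacity scenarios, the arrival slots held by an airline depend on the scenario. The airline may redistribute its flights over these slots, but it must release each flight before it knows which slots it will finally hold. This paper asks which redistributions are possible, and whether the best one can be computed. Ground delay costs are linear and flight-specific, the airborne delay cost is common, and no flight is cancelled.**

**With two distinct flight durations, the problem is shown to be the dual of a minimum-cost flow problem on every scenario tree. With three, it is strongly NP-hard, even when only the recovery time is uncertain and the allocation is optimal for the dynamic ground-holding model. When only the recovery time is uncertain, the implementable flight plans are characterized for any number of durations. If, in addition, recovery withdraws no planned slot, the cheapest plan for the no-recovery scenario can be found in polynomial time, provided that no three flights have increasing durations and decreasing costs.**

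## I. Introduction

A Ground Delay Program (GDP) has two steps. A central planner first rations the arrival capacity of an airport, treating the delay costs of all flights as equal. Each airline then rearranges its flights within its own slots, using costs that it does not disclose. If the slots are fixed times, the second step is an assignment problem.

Stochastic ground-holding models change this picture. The static model [1] still issues fixed times, but the dynamic model [2] issues a different slot in each capacity scenario. Ramanujam and Balakrishnan [3] observed that a long flight may be unable to use the slots of a short one, because it would have to depart before the relevant scenarios can be told apart. They proposed a hybrid model whose slots suit flights of every duration. To compare the three models, they solved an assignment problem in which each flight takes over the entire scenario-dependent slot of another.

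Such swaps are only some of an airline's options. The airport sees the same traffic whenever the airline fills the same slots in each scenario, however those slots are linked across scenarios. Mukherjee and Hansen [2] formulated substitution with scenario-specific slots as an integer program, but its structure and complexity appear not to have been determined. The integrality results of [3]–[6] and the greedy policies of [7], [8] concern the first step of a GDP.

This paper determines how the difficulty of the second step depends on flight durations. For linear costs, hybrid allocations need only a priority list, and arbitrary allocations reduce to a network flow if there are two durations. Three durations make the problem strongly NP-hard. When only the recovery time is uncertain, the paper also describes exactly the flexibility that an allocation offers. In a basic special case, this description is the Bruhat order on permutations.

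## II. Slot substitution models

### A. Scenario trees

Let $Q$ be a finite set of scenarios with probabilities $\pi_q>0$. For each integer $t$, write $q\sim_t q'$ if $q$ and $q'$ are indistinguishable at time $t$. These equivalence relations become finer as $t$ increases. A quantity is *known at time $t$* if it is constant on each class of $\sim_t$.

A tree is a *comb* if it consists of a scenario $\infty$, in which capacity does not recover, and recovery scenarios $q$ with branching times $\tau_q$. Scenario $q$ is indistinguishable from $\infty$ before $\tau_q$, and is distinguished from all other scenarios from $\tau_q$ on. The forecasts in the case studies of [3] have this shape.

### B. Swaps vs. substitutions

Consider two equally likely scenarios that separate at time 1. Flights F1 and F2 have durations 2 and 1, and both are scheduled to arrive at time 2. Their slots in the two scenarios are $(3,4)$ and $(2,T)$ respectively, with $T\ge5$. Their unit delay costs are $1$ and $\kappa>1$.

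The flights cannot swap, since F1 would have to depart at time 0 in the first scenario but not in the second. However, the airline can give $(3,T)$ to F1 and $(2,4)$ to F2. This uses the same slots in each scenario, and lowers the expected cost from $3/2+\kappa(T-2)/2$ to $(T-1)/2+\kappa$.

As $T$ grows, the ratio of these costs tends to $\kappa$. No larger gap is possible with unit costs in $[1,\kappa]$, because every use of the slots has the same total delay. Swaps can therefore miss all of the available benefit.

### C. The substitution problem

The airline solves the following problem, in which the arrival times $\sigma_f^q$ are the decision variables:

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{q\in Q}\pi_q\sum_{f\in F}w_f(\sigma_f^q-r_f)\\
\text{subject to}\quad&\sigma_f^q\in\{r_f,\dots,T\},&&(1)\\
&\sigma_f^q=t\text{ and }q\sim_{t-d_f}q'\ \Longrightarrow\ \sigma_f^{q'}=t,&&(2)\\
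&|\{f:\sigma_f^q=t\}|=x_t^q\quad\forall t,q.&&(3)
\end{aligned}
$$

Notation:

- $F$: the airline's $n$ flights
- $r_f\in\{1,\dots,T\}$: scheduled arrival time of flight $f$
- $d_f\ge1$: its integer duration, with $D=\max_f d_f$
- $w_f\ge0$: its unit ground delay cost
- $x_t^q$: number of slots held at time $t$ in scenario $q$, with $X_t^q=\sum_{s\le t}x_s^q$
- $R_t(S)$: number of flights in $S\subseteq F$ with $r_f\le t$, with $R_t=R_t(F)$

Constraint (2) requires each departure to depend only on information available at that time. A solution of (1) and (2) is a *policy*. The *allocation* $x$ consists of the arrival counts of the policy chosen in the first step, and a *substitution* is any policy with these counts. A flight is *waiting* at time $t$ if its scheduled time is at most $t$ and its assigned time is later than $t$.

By (3), a substitution leaves the airborne queue unchanged. The unit airborne cost is assumed to be common to all flights, so airborne delay is omitted from the objective. Running times are measured in $n$, $T$, $|Q|$ and the bit length of the data.

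## III. Flexibility and tractability

All proofs are given in the appendix.

### A. General scenario trees

The basic tool is the *priority rule*. Given a list of flights and a set of slots, it proceeds forward in time and gives each slot to the first-listed unassigned flight whose scheduled time has been reached. The following lemma combines Lindley's recursion [9] with the classical $c\mu$ rule [10].

*Lemma 1:* Let $A$ be a list of flights, and let $0=Y_0\le\dots\le Y_T=|A|$ be cumulative slot counts with $Y_t\le R_t(A)$. In any assignment of $A$ to these slots, the number of flights of $S\subseteq A$ waiting at time $t$ is at least

$$
W_t(S,Y)=R_t(S)-Y_t+\max_{0\le s\le t}\bigl(Y_s-R_s(S)\bigr).
$$

The priority rule attains this bound for every $t$ and every initial segment $S$ of the list.

*Case 1: Allocations with full notice*

*Corollary 1:* If $X_t$ is known at time $t-D$ for every $t$, then the priority rule, with flights listed by nonincreasing cost, is a substitution. It minimizes the cost in every scenario simultaneously.

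Static and hybrid allocations satisfy this hypothesis. An airline holding one of them would gain nothing by learning the scenario in advance.

*Case 2: Two flight durations*

*Theorem 1:* If the flights have at most two distinct durations, then on any scenario tree and for any allocation, an optimal substitution is obtained from a linear program with $O(nT|Q|)$ variables and constraints. The program is the dual of a minimum-cost flow problem, and is therefore solvable in integers in polynomial time.

Dual network structure was found for the static first step in [4], and the convexity of queue lengths in cumulative counts goes back to Hajek [11]. Here two queues compete for the same slots. Since their cumulative counts have a known sum, a single sequence of variables describes both.

### B. Comb trees

On a comb, a *plan* is an assignment $s_f\ge r_f$ of the flights to the slots of scenario $\infty$. Its *planned cost* is $\sum_f w_f(s_f-r_f)$. A plan is *implementable* if it equals $\sigma^\infty$ for some substitution $\sigma$.

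An allocation is *persistent* if, for every recovery scenario $q$ and every $t<\tau_q+D$, either $x_t^q\ge x_t^\infty$ or $X_{t-1}^q=n$. In other words, recovery does not withdraw a planned slot within the next $D$ steps, unless the airline has no flights left.

*Theorem 2:* On a comb, a plan $s$ is implementable if and only if, for every recovery scenario $q$ and every time $t$,

$$
|\{f:s_f=t,\ d_f>t-\tau_q\}|\le x_t^q,\qquad(4)
$$

$$
|\{f:r_f\le t<s_f,\ d_f>t-\tau_q\}|\le R_t-X_t^q.\qquad(5)
$$

For a persistent allocation, (5) implies (4).

Condition (5) expresses the trade-off of [3] exactly. Each additional slot offered by time $t$ in a recovery scenario reduces by one the number of long flights that the plan may keep waiting at $t$.

*1) Structure of the implementable plans:* Suppose that the flights have a common scheduled time and distinct durations, and that the planned slots are at distinct times. Number the flights from longest to shortest. A plan is then a permutation $v$, where $v(j)$ is the flight in the $j$th slot. Put

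$$
\rho_v(j,i)=|\{k\le j:v(k)\le i\}|.
$$

The *Bruhat order* is defined by $v\le u$ if $\rho_v\ge\rho_u$ entrywise. A *lower interval* is a set $\{v:v\le u\}$. The least element of the order is the longest-first plan used in ration-by-distance [7].

*Corollary 2:* In this setting, the implementable plans of a persistent allocation form an intersection of lower Bruhat intervals. Every such intersection arises from some persistent allocation on some comb. The number of possible sets is therefore the number of $n\times n$ alternating sign matrices,

$$
\prod_{j=0}^{n-1}\frac{(3j+1)!}{(n+j)!}=1,\,2,\,7,\,42,\,429,\dots
$$

For example, take durations $3,2,1$ and planned slots $4,8,12$. Let one scenario branch at time 3 with slots $4,4,7$, and another at time 6 with slots $4,8,8$. The implementable plans are $123$, $213$ and $132$. The middle flight may trade planned slots with either neighbor, but the two trades cannot be combined.

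*2) Optimizing the plan:* Three flights form an *inverted triple* if their durations are strictly increasing and their unit costs are strictly decreasing.

*Theorem 3:* Given a persistent allocation on a comb and flights with no inverted triple, an implementable plan of minimum planned cost can be found in polynomial time, through the dual of a minimum-cost flow problem.

This theorem allows any number of durations. It covers, in particular, an airline that has only two cost levels.

### C. Three flight durations

*Theorem 4:* Finding an optimal substitution is strongly NP-hard, even when all durations lie in $\{1,2,3\}$, the tree is a comb and the allocation is persistent. The same holds for minimizing the planned cost. The allocation can be taken to be one airline's share of an optimal solution of the dynamic ground-holding model, with two capacity levels and no airborne delay.

Thus, unless P = NP, Theorem 1 cannot be extended to three durations, and the condition on triples cannot be dropped from Theorem 3. The reduction uses the three durations as three stacks. This idea is borrowed from the fact that every graph has a subdivision with a three-page book embedding [12]. Table I collects the results.

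| Allocation | Tree | Flights | Objective | Result |
|---|---|---|---|---|
| Static or hybrid | Any | Any | Cost in each scenario | Priority rule |
| Any | Any | Two durations | Expected cost | Network flow |
| Persistent | Comb | No inverted triple | Planned cost | Network flow |
| Persistent | Comb | Durations 1, 2, 3 | Expected or planned cost | Strongly NP-hard |

TABLE I. COMPLEXITY OF SLOT SUBSTITUTION WITH LINEAR GROUND DELAY COSTS.

## IV. Conclusions

This paper examined what an airline can do with scenario-dependent slots when it is not restricted to swapping them whole. For linear ground delay costs, the best substitution can be computed in polynomial time with two flight durations, and is strongly NP-hard to find with three. On comb trees, the implementable plans are described by two families of counting inequalities.

The results bear on the suggestion in [3] of varying the level of aggregation between the hybrid and dynamic models. If durations are rounded up into classes and airlines must respect the rounded values, then two classes keep the second step tractable, while three in general do not. The approximability of the general problem remains open. Flight-specific airborne costs, nonlinear costs and cancellations are not covered by the algorithms given here.

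## Appendix: Proofs

### Proof of Lemma 1

Flights of $S$ scheduled in $(s,t]$ that are not waiting at $t$ have used slots in $(s,t]$. At least $R_t(S)-R_s(S)-(Y_t-Y_s)$ flights of $S$ are therefore waiting, which gives the bound.

The priority rule fills every slot, because $Y_t\le R_t(A)$. If $S$ is an initial segment, its flights take precedence over all others. The number $b_t$ of them waiting thus satisfies $b_0=0$ and

$$
b_t=\max\{0,\ b_{t-1}+R_t(S)-R_{t-1}(S)-(Y_t-Y_{t-1})\}.
$$

Induction gives $b_t=W_t(S,Y)$. ■

Two consequences are used below.

**Cost.** Suppose that $A$ is listed by nonincreasing cost. Let $A_j$ be its first $j$ flights. Let $\alpha_j\ge0$ be the cost of the $j$th flight minus that of the next, where the cost after the last flight is taken as zero, and put $\alpha_0=0$. The cost of an assignment is $\sum_t\sum_j\alpha_j\,|\{f\in A_j\text{ waiting at }t\}|$. Hence the priority rule attains the minimum cost, which is

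$$
\sum_{t=1}^T\sum_j\alpha_jW_t(A_j,Y).\qquad(6)
$$

**Non-anticipativity.** The flights that the rule assigns to time $t$ depend only on $Y_1,\dots,Y_t$. If each $Y_t$ is known at time $t-d$, the rule therefore satisfies (2) for all flights of duration at most $d$.

Corollary 1 follows by taking $A=F$, $Y=X$ and $d=D$. ■

### Proof of Theorem 1

Let $A$ and $B$ be the flights of durations $d_A\ge d_B$, each listed by nonincreasing cost. One list may be empty. Define $A_j,\alpha_j$ as above, and $B_k,\beta_k$ likewise. The variable $Y_t^q$ counts the slots up to time $t$ that are given to $A$. Consider the program

$$
\begin{aligned}
\text{Minimize}\quad&\sum_q\pi_q\sum_{t=1}^T\Bigl[\sum_j\alpha_j\bigl(R_t(A_j)-Y_t^q+U_{j,t}^q\bigr)\\
&\qquad\qquad+\sum_k\beta_k\bigl(R_t(B_k)-X_t^q+Y_t^q-V_{k,t}^q\bigr)\Bigr]\\
\text{subject to}\quad&0\le Y_t^q-Y_{t-1}^q\le x_t^q,&&(7)\\
&X_t^q-R_t(B)\le Y_t^q\le R_t(A),&&(8)\\
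&U_{j,t}^q\ge U_{j,t-1}^q,\quad U_{j,t}^q\ge Y_t^q-R_t(A_j),&&(9)\\
&V_{k,t}^q\le V_{k,t-1}^q,\quad V_{k,t}^q\le Y_t^q-X_t^q+R_t(B_k),&&(10)\\
&Y_t^q=Y_t^{q'}\quad\text{if }q\sim_{t-d_A}q',&&(11)
\end{aligned}
$$

with all variables equal to zero at $t=0$.

1) **Objective.** For fixed $Y$, it is optimal to take each $U$ as small, and each $V$ as large, as (9) and (10) permit. The expressions multiplying $\alpha_j$ and $\beta_k$ then equal $W_t(A_j,Y^q)$ and $W_t(B_k,X^q-Y^q)$.

2) **Lower bound.** In any policy, whether $\sigma_f\le t$ is known at time $t-d_f$, by (2). The counts $Y$ of any substitution therefore satisfy (11), and they clearly satisfy (7) and (8). By (6), the cost of the substitution is at least the optimum of the program. In particular, the program is feasible.

3) **Integrality.** Every constraint bounds one variable, or a difference of two variables, by an integer. The constraint matrix is thus totally unimodular, and the program is the dual of a minimum-cost flow problem [13]. Its objective is nonnegative, so an integral optimum exists and can be found in polynomial time. Constraint (11) needs only $O(T|Q|)$ equalities, which gives the stated size.

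4) **Recovering a substitution.** Take an integral optimum. By (7) and (8), the pairs $(A,Y^q)$ and $(B,X^q-Y^q)$ satisfy the hypotheses of Lemma 1. Apply the priority rule to each.

   By (11), $Y_t$ is known at time $t-d_A$. Since the allocation comes from a policy, $X_t$ is known at time $t-d_B$, and hence so is $X_t-Y_t$. The result therefore satisfies (2). It uses exactly the slots $x$, and by (6) its cost equals the optimum of the program. ■

### Proof of Theorem 2

Fix a plan $s$ and a recovery scenario $q$, and write $\tau=\tau_q$. Call $f$ *committed* if $s_f<\tau+d_f$.

1) **Decoupling.** Constraint (2) between $q$ and $\infty$ says that $\sigma_f^q=s_f$ for committed flights, and that $\sigma_f^q\ge\tau+d_f$ for the others. Two recovery scenarios are indistinguishable only while both are indistinguishable from $\infty$. These conditions, over all $q$, therefore imply all of (2), and each $q$ can be treated separately.

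2) **Committed flights.** These flights fit into the slots of $q$ if and only if (4) holds.

3) **Other flights.** The remaining slots must be matched with the equally numerous uncommitted flights. Flight $f$ can use any time $t\ge e_f$, where $e_f=\max(r_f,\tau+d_f)$. The sets of flights available to the slots are nested, so a matching exists if and only if, for every $t$,

$$
X_t^q\le|\{f\text{ committed}:s_f\le t\}|+|\{f\text{ uncommitted}:e_f\le t\}|.
$$

   Every flight counted on the right has $r_f\le t$. A flight with $r_f\le t$ is not counted if it is committed with $s_f>t$, or uncommitted with $\tau+d_f>t$. Together, these cases are equivalent to $s_f>t$ and $d_f>t-\tau$. The inequality is therefore (5).

4) **Persistent allocations.** Assume (5). If $t\ge\tau+D$, the left side of (4) is zero. If $x_t^q\ge x_t^\infty$, then (4) is immediate. Otherwise $X_{t-1}^q=n$. Then (5) at time $t-1$ shows that all flights are scheduled by $t-1$, and that none has both $s_f\ge t$ and $d_f>t-1-\tau$. The left side of (4) is again zero. ■

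The argument applies to any nonnegative integer counts with $X_T^q=n$. Such counts thus form an allocation as soon as one plan satisfies (4) and (5).

### Proof of Corollary 2

Two facts from [14] are used; see also [15, Lemmas 3.5 and 3.8], noting that the Bruhat order is self-dual. First, every nonempty set $\{v:\rho_v(j,i)\ge c\}$ is a lower interval. Second, the intersections of lower intervals, which form the Dedekind–MacNeille completion of the order, are in bijection with the $n\times n$ alternating sign matrices. These matrices are counted in [16].

1) **Necessity.** Condition (5) is vacuous before the common scheduled time. At any other time $t$, let $j$ be the number of planned slots up to $t$, and let $i$ be the number of flights with $d_f>t-\tau_q$. The left side of (5) is $i-\rho_v(j,i)$. Each condition thus defines a lower interval.

2) **Realization.** An intersection of lower intervals has the form $\{v:\rho_v\ge M\}$, where $M$ is an entrywise maximum of matrices $\rho_u$. In particular, $i+j-n\le M(j,i)\le i$. Let flight $f$ have $r_f=1$ and $d_f=n+1-f$, and put the planned slots at $t_j=(n+1)j$.

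   For each $1\le i,j<n$, add a scenario that branches at $t_j-(n-i)$. It retains the slots $t_1,\dots,t_j$, has $n-j-i+M(j,i)$ extra slots at $t_j$, and has its remaining $i-M(j,i)$ slots at $t_j+n$. These counts are persistent.

   At time $t_j$, condition (5) reads $\rho_v(j,i)\ge M(j,i)$. It is automatic before $t_j$, no stronger for $t_j<t<t_j+n$, and automatic from $t_j+n$ on. The identity plan satisfies all these conditions, so the counts form an allocation with the required set of plans. ■

### Proof of Theorem 3

Order the flights by $f\succeq g$ if $d_f\ge d_g$ and $w_f\ge w_g$, breaking ties between identical pairs arbitrarily. An antichain of size three is an inverted triple. By Dilworth's theorem [17], the flights split into two chains $A$ and $B$, which can be found by two-coloring the incomparability graph. Each chain is listed so that both durations and costs are nonincreasing.

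For each recovery scenario $q$ and time $t$, the flights with $d_f>t-\tau_q$ form initial segments $A_j$ and $B_k$ of the two lists. Fix the cumulative number $Y$ of planned slots given to $A$. By Lemma 1, applying the priority rule to both lists minimizes the planned cost and all the left sides of (5) at once. By Theorem 2, an implementable plan with counts $Y$ exists if and only if (7) and (8) hold in scenario $\infty$ and, for all $q$ and $t$,

$$
W_t(A_j,Y)+W_t(B_k,X^\infty-Y)\le R_t-X_t^q.
$$

Take the program of Theorem 1 for scenario $\infty$ alone, with unit weight and without (11). In its variables, the terms $-Y_t$ and $+Y_t$ in the last inequality cancel, leaving

$$
U_{j,t}-V_{k,t}\le R_t-X_t^q+X_t^\infty-R_t(A_j)-R_t(B_k).\qquad(12)
$$

Decreasing $U$ and increasing $V$ preserves (12). Adding these constraints therefore gives an exact formulation. They are again difference constraints with integer bounds, so the program has an integral optimum, from which the priority rule recovers an optimal plan. ■

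### Proof of Theorem 4

The reduction is from Vertex Cover [18]. Let $G$ be a graph with $g$ vertices and $e\ge1$ edges, and let $k\le g$ be the target size. Write $\mathrm{vc}$ for the minimum size of a vertex cover.

**Part 1: A program on three stacks.** Stacks 1, 2 and 3 hold *tokens*, numbered in order of creation. Token numbers thus increase toward the top of each stack. There are four operations:

- *push* a new token onto a stack;
- *pop* the top token of a stack;
- declare a *conflict* between the top tokens of two different stacks;
- hold an *audit*.

To *move* a top token $u$ to another stack, push a successor $u'$ there, declare the conflict $(u,u')$, hold an audit, and pop $u$. This conflict is the *exit conflict* of $u$ and the *entry conflict* of $u'$.

Begin by pushing one token for each vertex of $G$ onto stack 1. A vertex is always represented by its most recent token. For each edge $yz$ in turn:

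1) Empty stack 1, moving $y$ and $z$ to stack 2 and all other vertices to stack 3.
2) Move the upper of $y,z$ to stack 1 and the other to stack 3.
3) Declare an *edge conflict* between their current tokens $u$ and $v$. Then move both to stack 2 with a single audit: push $u'$, declare $(u,u')$, push $v'$, declare $(v,v')$, audit, pop $u$, and pop $v$.
4) Move every vertex back to stack 1.

Finish with an audit, and then pop all tokens. The total number of moves is $\mu=e(2g+4)$.

Let $H$ be the graph whose vertices are the tokens and whose edges are the conflicts. The tokens of a vertex $y$ form a path $y_0,\dots,y_{2h}$ of even length, and edge conflicts involve only tokens with even subscripts. A cover of this path has at least $h$ tokens, with equality only for the odd tokens. The $h+1$ even tokens also cover it.

Given a cover of $H$, the vertices whose paths exceed their minimum therefore cover $G$. Conversely, given a cover of $G$, take the even tokens of its vertices and the odd tokens of the others. Hence

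$$
\mathrm{vc}(H)=\mathrm{vc}(G)+\mu/2.\qquad(13)
$$

Let $a_v\ge1$ be the number of audits held while token $v$ is on a stack. The entry conflict of $v$, if any, precedes all of these audits. Its other conflicts precede the last of them and follow all the rest.

**Part 2: Flights and slots.** Let $m$ be the number of operations, and put $K=10m^3$. The operations are laid out consecutively in time. Each occupies an *opening step* $t$ and a *pause* $t+1,\dots,t+\ell$, where $\ell=K^6$ for an audit and $\ell=K^5$ otherwise.

A flight *for token $v$ with penalty $p$*, where $v$ lies on stack $c$, has duration $c$ and unit cost

$$
(3-c)K^4+vK^2+p.
$$

The operations create flights and planned slots as follows.

- A push of $v$ schedules a flight for $v$ at $t+1$, with penalty 0.
- A pop creates a slot at $t+1$.
- A conflict creates a slot at $t$ and a slot at $t+1$. It also schedules one flight for each of its two tokens at $t+1$. These flights have penalty 1, except that at the exit conflict $(u,u')$ the flight for $u$ has penalty $a_{u'}$.

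In any plan, the set of waiting flights is constant throughout a pause. Its size is $n_1+n_2+n_3$, where $n_c$ is the current number of tokens on stack $c$.

For each operation, add a recovery scenario that branches at $\tau=t+2$. It retains the planned slots up to $t+1$, has $n_c$ slots at $\tau+c$ for $c=1,2,3$, and has one slot at the scheduled time of each later flight. These counts are persistent.

Let $h_c$ be the number of flights of duration $c$ waiting during the pause. Condition (5) is nontrivial only at $\tau+1$ and $\tau+2$, where it reads $h_2+h_3\le n_2+n_3$ and $h_3\le n_3$. A plan is therefore implementable if and only if, in every pause,

$$
h_1\ge n_1,\qquad h_1+h_2\ge n_1+n_2.\qquad(14)
$$

**Part 3: Regular plans.** Call a plan *regular* if, in every pause, the waiting flights consist of exactly one flight for each token on the stacks. This flight is the token's *holder*. Regular plans satisfy (14).

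At a conflict, the slot at the opening step removes a current holder before the two new flights become available. In a regular plan, at least one of the two conflicting tokens must therefore be *replaced*, meaning that its new flight becomes its holder. The set $C$ of tokens that are ever replaced is thus a vertex cover of $H$.

Conversely, any choice of one token at each conflict gives a regular plan. The first slot goes to the holder of the chosen token, and the second to the new flight of the other token. At a pop, the slot goes to the holder of the popped token. In particular, the counts of Part 2 form an allocation.

For a regular plan, let $\Phi$ be the sum, over all audits, of the penalties of the holders. At each of its first $a_v-1$ audits, token $v$ contributes 1 if it was replaced at entry, and 0 otherwise. At its last audit it contributes 1 if $v\in C$, plus a further $a_{v'}-1$ if it was replaced at its exit conflict $(v,v')$. Hence

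$$
\Phi=|C|+\sum_{\text{moves }(v,v')}(a_{v'}-1)\,\nu_{vv'},
$$

where $\nu_{vv'}\in\{1,2\}$ is the number of tokens replaced at the conflict $(v,v')$.

Put $\Lambda=\sum_{\text{moves}}(a_{v'}-1)$. Then $\Phi\ge\mathrm{vc}(H)+\Lambda$. Equality is attained by choosing, at each conflict, one token from a fixed minimum cover. By (13),

$$
\min\Phi=\mathrm{vc}(G)+\mu/2+\Lambda.\qquad(15)
$$

**Part 4: Irregular plans are expensive.** For the flights waiting in a pause, let $I$ be the sum of $3-d_f$, let $J$ be the sum of their token numbers, and let $P$ be the sum of their penalties. The planned cost is

$$
\sum_{\text{pauses}}\ell\,(K^4I+K^2J+P)+E,
$$

where $E\ge0$ is the cost incurred at opening steps. At most $m$ flights wait at any time, and token numbers and penalties are at most $m$. Thus $\sum J\le m^3$, $\sum P\le m^3$ and $E\le3m^2K^4$.

All regular plans have the same values $I^*$ and $J^*$ in a given pause. Put $Z_0=\sum\ell(K^4I^*+K^2J^*)$. The cost $Z$ of a regular plan satisfies

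$$
Z_0+K^6\Phi\le Z\le Z_0+K^6(\Phi+1/5).\qquad(16)
$$

An implementable plan that is not regular is of one of two types.

*Type 1: $h_c\ne n_c$ for some $c$ in some pause.* Since $I=h_1+(h_1+h_2)$, condition (14) gives $I\ge I^*$ in every pause, with strict inequality in that pause. The cost is at least $Z_0-m^3K^8+K^9\ge Z_0+K^7$.

*Type 2: $h_c=n_c$ for all $c$ in all pauses.* We claim that in every pause, for every stack $c$ and threshold $\theta$, the number of waiting flights of duration $c$ with token number at most $\theta$ does not exceed the number of tokens at most $\theta$ on stack $c$.

The proof is by induction over the operations. If the stack is empty or $\theta$ is at least its top token, the claim follows from $h_c=n_c$. Otherwise, the last operation did not change the tokens at most $\theta$ on that stack. It also scheduled no flight of duration $c$ with such a token number, since new flights belong to top tokens. The claim is then inherited from the previous pause.

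As the totals are equal, the sorted token numbers of the waiting flights of duration $c$ dominate those on stack $c$. Hence $J\ge J^*$, with equality only if each token has exactly one waiting flight. The plan is not regular, so the inequality is strict in some pause. The cost is at least $Z_0+K^7$.

**Part 5: The gap.** Put $\Phi_0=k+\mu/2+\Lambda$, and note that $\Phi_0+1\le m+m^2+1\le K$. If $\mathrm{vc}(G)\le k$, then by (15) and (16) some implementable plan costs at most $Z_0+K^6(\Phi_0+1/5)$. If $\mathrm{vc}(G)>k$, then by (15), (16) and Part 4 every implementable plan costs at least $Z_0+K^6(\Phi_0+1)$. This proves hardness for the planned cost.

The cost in any scenario lies between $0$ and $\Gamma=3nTK^4$. Give each of the $m$ recovery scenarios probability $1/(m\Gamma)$. The expected cost of any substitution then differs from its planned cost by at most 1, so the gap survives. The horizon, the costs and the denominators of the probabilities are polynomial in $m$. Both problems are therefore strongly NP-hard.

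**Part 6: Optimality in the first step.** Let the airport capacity be 1 per step, rising to $n$ after time $\tau_q$ in recovery scenario $q$. The airline's slots fit within this capacity.

Add a second airline with $nT$ flights of duration 1, all scheduled at time 1, and extend the horizon so that they can land. Assign them, in a fixed order, to all unused capacity. This is a policy, because both the capacity at time $t$ and $x_t$ are known at time $t-1$.

In every scenario, the airport now lands flights at full capacity until none remain, and there is no airborne queue. The total delay is thus minimal in every scenario. The combined policy is optimal for the dynamic model with a common linear ground delay cost and any airborne cost at least as large. ■
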